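# The Approximability of Optimal Bayesian Exploration with Deterministic Rewards

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Bayesian Exploration, a recommendation system learns from a stream of self-interested users, who comply only if its policy is Bayesian incentive-compatible (BIC). Efficient optimal policies are known only in special cases. We study how closely the optimal BIC regret can be approached on *every* finite, explicitly given instance with deterministic rewards, in time polynomial in the instance and the horizon $T$. The prior may be arbitrarily correlated.

With $K$ actions and identical users, we come within a factor $2K$ of the optimum. With a set $\Theta$ of user types that are observed or elicited before the recommendation, the factor is $O((K+\log|\Theta|)/p)$, where $p$ is the smallest type probability. For equally likely types this is nearly linear in $N=K|\Theta|$, and a factor $N^{1-\varepsilon}$ is NP-hard. If types are reported only afterwards, we obtain a factor $\sqrt T\cdot\mathrm{poly}(N,1/p)$, and a factor $T^{1/2-\varepsilon}$ is NP-hard. The latter hardness extends to private types. There we match the exponent $1/2$ for equally likely types, with approximate incentives and an arbitrarily small additive error. The main tool is a system of linear inequalities that describes, up to a slowdown, which recommendation probabilities a learning policy can produce.

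## 1 Introduction

A recommendation system learns about a product only when someone tries it, and each user would rather have someone else do the trying. Kremer, Mansour and Perry [2] showed that the system (the *principal*) can induce users (the *agents*) to explore just by controlling what they are told. They found the optimal policy for two actions and identical agents. Cohen and Mansour [3] addressed the open problem of more actions, solving it for independent rewards when all actions but one have rewards in $\{-1,1\}$.

For general priors, the guarantees are of a different kind. Mansour et al. [4], and Immorlica, Mao, Slivkins and Wu [1] for heterogeneous agents, explore everything that can be explored. With deterministic rewards and observed types, their regret is bounded by an instance-dependent constant. This constant is not compared with what the best policy achieves, and the two can be far apart even with two actions (Example 4.3).

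**Our scope.** We return to the optimization problem posed in [1]: given an instance, find the best BIC policy. The *approximation ratio* of a policy is its regret divided by the smallest regret of any BIC policy for the same instance and horizon. Ignoring all feedback gives ratio at most $T$.

We consider the three models of [1]. The agent's type is seen before the recommendation (*public*), after it (*reported*), or never (*private*). We add the model that [1] sets aside, in which the agent is asked for her type beforehand and may lie (*elicited*).

**Our results.** Let $K$ be the number of actions, $\Theta$ the set of types, $N=K|\Theta|$, and $p$ the smallest type probability. Instances are finite and explicit, and rewards are deterministic.

| Types | Ratio in polynomial time | NP-hard ratio (equally likely types) |
|---|---|---|
| public or elicited | $O((K+\log\lvert\Theta\rvert)/p)$; $2K$ for one type | $N^{1-\varepsilon}$ |
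| reported | $O(\sqrt{TN/p})$ | $T^{1/2-\varepsilon}$ |
| private | $\tilde O(Q\sqrt{TN^3})$ | $T^{1/2-\varepsilon}$ |

The policies in the first two rows are exactly BIC. The first ratio does not depend on the horizon, the number of states, the prior or the rewards. In the last row, type probabilities are multiples of $1/Q$, the policy is $\delta$-BIC as in [1], and the regret bound has an additive term $\delta$. The $\tilde O$ hides logarithms of $N$, $T$, $1/\delta$ and the inverse of the smallest prior probability.

**Comparative statics for regret.** Public and reported types allow the same actions to be explored, and [1] concludes that in this sense elicitation is unnecessary. Regret gives a different answer. Elicitation can reduce the optimal regret by a factor of order $\sqrt T$, and for fixed $N$ and $p$ it can do no more. Elicitation also makes a horizon-independent ratio computationally feasible.

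**Our techniques.** Rewards and incentives depend on a policy only through its *plan*: the probability of each recommendation, given the round, the type and the state. The difficulty is to tell which plans can be carried out by a principal who must learn the state as she goes.

We give linear *chain inequalities*, one family for each decreasing sequence of sets of states. They say that the principal must treat a set of states alike unless she has already told them apart. The plan of every policy satisfies them. Conversely, every solution is reproduced *exactly* by a policy that spends one short phase on each round of the plan. Because the reproduction is exact, incentive constraints survive even when they hold with equality. There are exponentially many inequalities, but whenever our construction fails it exhibits a violated one. This is enough to run the ellipsoid method.

**Discussion.** Deterministic rewards are essential: with noise, a ratio $T^{1-\varepsilon}$ is NP-hard for two actions and two public types (Remark 6.2). Our hard instances for public types use many types, and we do not know whether a ratio linear in $K$ is necessary for a single type. We also leave open whether the private-types bound holds under exact BIC.

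**Related work.** Besides [1–4], Papanastasiou, Bimpikis and Savva [7] give an optimal but computationally inefficient policy for a discounted model, along with a heuristic. For stochastic rewards, Mansour, Slivkins and Syrgkanis [5] obtain optimal regret rates with prior-dependent constants. Sellke and Slivkins [6] characterize the exploration time up to a polynomial for independent priors. Later work treats linear rewards [8], posterior sampling with private types [9], and weaker assumptions on beliefs [10, 11]. We are not aware of an earlier approximation guarantee relative to the optimal BIC regret for general priors.

In one-shot Bayesian persuasion, type reporting is known to restore tractability [12] and to increase the sender's value [13]. Our description of plans is in the spirit of Border's theorem on reduced-form auctions [14]. Linear relaxations have been used for Bayesian bandits with independent arms and no incentives [15].

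We borrow several devices. Coordinating exploration through one uniform seed appears in [3]. Hiding exploration at random positions of a list is from [4, 1], and serving one guessed type at a time is from [1]. Using a rounding procedure as a separation oracle is the standard "round-or-cut" method; see [16].

## 2 Model and Preliminaries

An instance consists of finite sets $\mathcal A,\Theta,\Omega$ of actions, types and states, a prior $\mathcal P$ on $\Omega$, a distribution $\mathcal D$ on $\Theta$, a reward function $u:\Theta\times\mathcal A\times\Omega\to[0,1]$, and a horizon $T$. Both distributions have full support. The state $\omega\sim\mathcal P$ is drawn once. In round $t$, an agent with an independent type $\theta_t\sim\mathcal D$ receives a message, takes an action $a_t$, and gets reward $u(\theta_t,a_t,\omega)$. The principal sees the action and the reward. The agent knows the instance, the policy, the round and her type, and sees only her own message.

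All numbers are rational. *Polynomial time* means polynomial in $T$ and the bit size of the instance. We allow exact sampling from rational distributions. For $C\subseteq\Omega$, we write $\min_C f$ for $\min_{\omega\in C}f(\omega)$.

**Bayesian incentive-compatibility.** With public and elicited types, the message is an action, chosen after the type is seen or declared. With reported and private types, it is a *menu* $m:\Theta\to\mathcal A$, chosen without knowing the current type. With reported types, the principal learns the type at the end of the round.

A policy is *BIC* if complying is optimal for each agent given her message, assuming that earlier agents complied. With elicited types, declaring the true type and complying must be at least as good as any lie followed by any response. A menu policy is *$\delta$-BIC* if, given any menu that is sent with positive probability, no type gains more than $\delta$ by deviating. To verify BIC, it suffices to verify it when the agent is given additional information.

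**Benchmarks and regret.** We use the benchmarks of [1]. A type-action pair, or a menu, is *eventually-explorable* in state $\omega$ if some BIC policy, for some horizon, recommends it with positive probability in that state. $\mathrm{OPT}_{\rm pub}$ is the expected reward of the best eventually-explorable action for the realized type and state, under public types. $\mathrm{OPT}_{\rm pri}$ is the expected reward of the best eventually-explorable menu for the realized state, under private types.

We take $\mathrm{OPT}=\mathrm{OPT}_{\rm pri}$ for private types and $\mathrm{OPT}=\mathrm{OPT}_{\rm pub}$ otherwise. The *regret* of a policy is $T\cdot\mathrm{OPT}$ minus its expected total reward. Its minimum over BIC policies is $R^*$, with a subscript for the model.

A BIC policy for reported types yields one for elicited types, by answering a declaration $\theta$ with $m(\theta)$. A BIC policy for elicited types is BIC for public types. Hence
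$$R^*_{\rm pub}\le R^*_{\rm eli}\le R^*_{\rm rep}.$$

Let $R_1$ be the one-round regret of a menu that is optimal under the prior. Each round of a BIC policy has regret in $[0,R_1]$: its recommendations are eventually-explorable, and agents are free to ignore them. The first round has regret exactly $R_1$. Therefore
$$R_1\le R^*\le T R_1. \tag{1}$$

## 3 Comparative Statics

We ask how much is lost when the type arrives only after the recommendation.

**Theorem 3.1.** *Let $\kappa=2K\sum_\theta 1/\mathcal D(\theta)$. Every instance satisfies $R^*_{\rm rep}\le 2\sqrt{\kappa T}\,R^*_{\rm pub}$. Conversely, for every perfect square $T\ge 3840^2$ there is an instance with four states, four actions and three equally likely types in which $R^*_{\rm rep}\ge \frac{\sqrt T}{576}R^*_{\rm eli}>0$.*

The upper bound is proved in Section 4.4. The lower bound comes from the following family, which we reuse in Section 6. Exploration requires pooling certain states for one type, and a menu forces the same pooling on all other types.

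**Example 3.2.** Take a CNF formula with $k$ clauses, each with one to three literals. The states are the occurrences of literals in clauses, and two more states $+$ and $-$. There is one type per variable, a *scout* and a *customer*. States and types are uniform. Let $H=|\Omega||\Theta|$, fix an integer $h\ge 80|\Omega|H$, and let $T=h^2$.

We first define payoffs $v$. A variable type chooses *true* or *false*. She gets $-1$ if the state is an occurrence of a literal of her variable that her choice falsifies, and $0$ otherwise. The other payoffs are as follows.

| Type, action | occurrence in clause $i$ | $+$ | $-$ |
|---|---|---|---|
| scout, $d$ | $-1/h$ | $0$ | $0$ |
| scout, $a_j$ ($j\le k$) | $-\mathbf 1[i=j]/h$ | $-1$ | $-1$ |
| scout, $b$ | $0$ | $-1$ | $-2$ |
| customer, $d$ | $0$ | $0$ | $0$ |
| customer, $c$ | $-8h$ | $1/h$ | $-8h$ |

Pad all action sets to size $k+2$ with copies of *true* or $d$. Give the type-state pairs distinct labels $\ell(\theta,\omega)\in\{0,\dots,H-1\}$, except that $\ell(\theta,+)=\ell(\theta,-)$. Set
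$$u=\frac{v+8h+10h\,\ell}{10hH}.$$
Every reward then reveals the type, and reveals the state up to confusing $+$ with $-$. Only $b$ and $c$ distinguish these two states. The labels do not affect the comparison between actions, and we measure regret in units of $v$.

Call a message a *pool* if it has probability $1$ in at least one occurrence of each clause, and probability at most $1/(3h)$ in each of $+$ and $-$. By the table, $b$ is a best response of the scout to any pool. So even with private types, the principal can identify every state with positive probability. Both benchmarks therefore equal the full-information optimum.

**Claim 3.3.** *In Example 3.2:*

*(a) $R^*_{\rm eli}\le 6$.*

*(b) If the formula is satisfiable, then $R^*_{\rm rep}\le R^*_{\rm pri}\le 6$.*

*(c) If it is unsatisfiable, every $T^{-2}$-BIC policy for reported or private types has regret at least $h/(8H)$.*

*Proof.* Both upper bounds start with a prior-optimal menu, which has regret at most $1$. Afterwards, call the state *unresolved* if it is $+$ or $-$ and the principal does not yet know which.

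(a) Give the scout $b$ in every occurrence state, and with probability $1/(3h)$ while the state is unresolved. Otherwise give her $d$. Give a variable type the correct value if the state is an occurrence of her variable, and a fair coin otherwise. Give the customer $c$ exactly when $+$ has been identified.

Variable types and customers get an optimal action given the principal's history, so they cannot gain by deviating. The scout complies, because $b$ is a pool and $d$ is sent only in $+$ and $-$. If she lies, her message either certifies $+$ or has probability at least $1/2$ in state $-$. Her best response is then $d$, since $|\Omega|/h\le1/2$. So lying is no better than always playing $d$.

After round 1, regret arises only while the state is unresolved. At most one scout takes $b$ during that time, at cost at most $2$. In expectation $3h$ customers arrive before her, at cost at most $1/h$ each. The total is at most $6$.

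(b) Fix a satisfying assignment. Consider the menu that gives this assignment to the variable types, $b$ to the scout and $d$ to the customer. Send it in every occurrence of a true literal, and with probability $1/(3h)$ while the state is unresolved. This message is a pool, and the menu is optimal for all types. In all other cases, send a menu that is optimal given the history. The regret is bounded as in (a).

(c) It suffices to treat reported types. In units of $v$ the incentive slack is $\delta'=10hH/T^2$, so $\delta'|\Omega|T\le 1/8$. For a round $t$ and a menu $m$, let $x(\omega)=\Pr[m_t=m\mid\omega]$ and $|x|=\sum_\omega x(\omega)$. The sum of $|x|$ over all rounds and menus is $|\Omega|T$. Let $z_b$ and $z_c$ be the expected numbers of rounds, in state $-$, whose menu contains $b$ and $c$ respectively.

If $m$ contains $c$, the customer's constraint gives $8h\,x(-)\le x(+)/h+\delta'|x|$. Summing over rounds and menus, $z_c\le 1/8+1/8$.

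Suppose $m$ contains $b$. Its recommendations to the variable types falsify some clause $i$. The scout's constraint against $a_i$ gives
$$\sum_{\omega\text{ in clause }i}x(\omega)\ \ge\ h\,\bigl(x(-)-\delta'|x|\bigr).$$
From this menu, the variable types incur regret at least $1/H$ times the left side. So the total regret is at least $(h/H)(z_b-1/8)$, which proves the claim if $z_b\ge1/4$.

Otherwise $z_b+z_c\le1/2$. The runs in $+$ and $-$ coincide until some menu contains $b$ or $c$. So in state $+$, each round's menu omits $c$ with probability at least $1/2$. The customers' regret is then at least $T/(2hH)=h/(2H)$. ∎

The formula $y\wedge\neg y$ has $|\Omega|=4$ and $H=12$, and $R_1>0$. Parts (a) and (c) give the lower bound in Theorem 3.1.

## 4 Public and Elicited Types

Let $B=2K$. Let $\rho$ be the expected number of rounds until every type has arrived $B$ times. For one type, $\rho=2K$. In general, by Chernoff and union bounds, any block of $\lceil\max(2B,\,8\ln(2|\Theta|))/p\rceil$ rounds contains $B$ arrivals of every type with probability at least $1/2$. Thus $\rho=O((K+\log|\Theta|)/p)$.

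**Theorem 4.1.** *For public types, and for elicited types, one can compute and run in polynomial time a BIC policy with regret at most $\rho\,R^*$.*

### 4.1 Plans and chain inequalities

A *plan* is a finite sequence $x=(x_1,x_2,\dots)$ in which $x_t(\theta,\cdot,\omega)$ is a distribution over actions for all $\theta$ and $\omega$. The plan of a policy is
$$x_t(\theta,a,\omega)=\Pr[a_t=a\mid\theta_t=\theta,\ \omega].$$
The expected reward of round $t$ is a linear function $\mathrm{rew}(x_t)$. The policy is BIC exactly when, for all $t$,
$$\sum_{a,\omega}\mathcal P(\omega)\,x_t(\theta,a,\omega)\,u(\theta,a,\omega)\ \ge\ \sum_a\max_{a'}\sum_\omega\mathcal P(\omega)\,x_t(\theta',a,\omega)\,u(\theta,a',\omega). \tag{2}$$
Here $\theta'=\theta$ for public types, and $(\theta,\theta')$ is arbitrary for elicited types. These constraints are polyhedral, and a violated linear inequality is easy to find.

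A type-action pair $e=(\theta,a)$ *splits* a set $C\subseteq\Omega$ if $u(e,\cdot)$ is not constant on $C$. Write $\mathcal D(e)=\mathcal D(\theta)$. The *chain inequality* for a round $t$, a type $\theta$ and nonempty sets $C_1\supseteq\dots\supseteq C_t$ is
$$\sum_a\min_{C_t}x_t(\theta,a,\cdot)\ +\ \sum_{s<t}\ \sum_{e\text{ splits }C_{s+1}}\mathcal D(e)\,\min_{C_s}x_s(e,\cdot)\ \ge\ 1. \tag{3}$$
Note that $e$ must split the smaller set $C_{s+1}$, while the minimum is over the larger set $C_s$.

**Theorem 4.2.** *Consider public types, without incentive constraints.*

*(a) The plan of every policy satisfies all chain inequalities.*

*(b) If a plan satisfies them, there is a policy that runs in phases of expected length $\rho$ with the following properties. The phase boundaries depend only on the types. Given the state $\omega$ and all the types, each agent of type $\theta$ in phase $t$ receives a recommendation with distribution exactly $x_t(\theta,\cdot,\omega)$.*

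*Proof of (a).* Run the policy in all states at once, with the same coins and the same types. Let $G_s$ be the event that the history before round $s$ is the same in all states of $C_s$. On $G_s$, the action that would be recommended to a type $\theta'$ is common to these states. So for $e=(\theta',a)$,
$$\Pr[G_s,\text{ and this common action is }a]\le\min_{C_s}x_s(e,\cdot).$$
In particular, $\Pr[G_t]$ is at most the first sum in (3).

The event $G_1$ always holds. If $G_t$ fails, then for some $s<t$ the event $G_s$ holds and $G_{s+1}$ fails. The common pair played in round $s$ then splits $C_{s+1}$. The type $\theta_s$ is independent of the displayed event, so the probability that $G_t$ fails is at most the double sum. ∎

Part (b) is proved in the next two subsections. First we show why the speed of exploration matters.

**Example 4.3.** There is one type and two independent actions. Action 1 pays $0$ with a small probability $\varepsilon$, and $1/2$ otherwise. Action 2 pays $1$ with probability $1/4$, and $0$ otherwise.

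A principal who knows only that action 1 pays $1/2$ can try action 2 with probability at most $\varepsilon/(1-\varepsilon)$. The policy of [1] keeps this information fixed for a phase of $\Omega(1/\varepsilon)$ rounds, so its regret is $\Omega(\min(T,1/\varepsilon))$. However, once action 2 has been tried there with probability $q$, recommending it when it is good offsets a further $q/2$ of exploration, as in [2]. Hence $R^*=O(\log(1/\varepsilon))$. Theorem 4.1 achieves $4R^*$.

### 4.2 A single phase

Fix any plan $x$. The principal draws one uniform *seed* $\lambda\in(0,1]$ and keeps it forever. A smaller seed leads to more exploration.

**Thresholds and cells.** We define by induction the set $E_t(\lambda,\omega)$ of pairs explored before phase $t$, starting from $E_1=\emptyset$. The *threshold* $L_t(e,\omega)$ is the measure of the seeds $\lambda$ with $e\in E_t(\lambda,\omega)$. The *cell* $C_t(\lambda,\omega)$ is the set of states that agree with $\omega$ on the rewards of all pairs in $E_t(\lambda,\omega)$. The update is
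$$e\in E_{t+1}(\lambda,\omega)\quad\iff\quad\lambda\le\min_{C_t(\lambda,\omega)}\bigl(L_t(e,\cdot)+B\,x_t(e,\cdot)\bigr). \tag{4}$$
That is, a pair is explored when the seed is within its budget in every state that is still possible.

**Claim 4.4.** *For every $t$:*

*(a) $e\in E_t(\lambda,\omega)$ if and only if $\lambda\le L_t(e,\omega)$.*

*(b) For each $\lambda$, the cells $C_t(\lambda,\cdot)$ partition $\Omega$, and both $E_t(\lambda,\cdot)$ and $E_{t+1}(\lambda,\cdot)$ are constant on each cell. Cells can only shrink as $\lambda$ decreases or $t$ increases.*

*(c) $L_t\le L_{t+1}\le L_t+Bx_t$.*

*All thresholds and cells can be computed in polynomial time.*

*Proof.* Suppose that (a) holds for $t$ and that $E_t$ is constant on cells. This is true for $t=1$. Then the cells form a partition, and they shrink as $\lambda$ decreases.

By (4), $E_{t+1}$ depends on the state only through the cell. If $e\in E_t(\lambda,\omega)$, then $\lambda\le L_t(e,\cdot)$ on the whole cell, so $e\in E_{t+1}(\lambda,\omega)$. Thus $C_{t+1}\subseteq C_t$, and $E_{t+1}$ is constant on the new cells.

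The right side of (4) is a non-increasing, left-continuous step function of $\lambda$. It is at most $L_t(e,\omega)+Bx_t(e,\omega)$. This gives (a) for $t+1$, and (c).

Each new threshold is $0$, $1$, an old threshold, or a value of this step function. So all thresholds are multiples of the reciprocal of the common denominator of $x$, and their bit size stays polynomial. ∎

Call the plan *admissible* if, for all $t,\theta,\lambda,\omega$,
$$\sum_a\min_{C_t(\lambda,\omega)}x_t(\theta,a,\cdot)\ \ge\ 1-\lambda/2. \tag{5}$$
This can be checked in polynomial time, since the cells do not change between consecutive thresholds.

**Lemma 4.5.** *If (5) fails for $t,\theta,\lambda,\omega$, then the chain $C_s=C_s(\lambda,\omega)$, $s\le t$, violates (3).*

*Proof.* We show that every pair $e$ satisfies
$$\sum_{s<t:\ e\text{ splits }C_{s+1}}\min_{C_s}x_s(e,\cdot)\ \le\ \lambda/B. \tag{6}$$
Since $\sum_e\mathcal D(e)=K$, the double sum in (3) is then at most $K\lambda/B=\lambda/2$, and the lemma follows.

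Assume the sum in (6) is not empty, and let $r$ be its last index. A pair that splits $C_{r+1}$ is not in $E_{r+1}(\lambda,\omega)$, and hence not in any earlier explored set. By (4),
$$\mu_s:=\min_{C_s}\bigl(L_s(e,\cdot)+Bx_s(e,\cdot)\bigr)<\lambda\qquad\text{for all }s\le r.$$

We claim that $L_{s+1}(e,\omega')\ge\mu_s$ for all $s\le r$ and $\omega'\in C_s$. This is trivial if $\mu_s=0$. Otherwise, use $\mu_s$ itself as a seed. It is smaller than $\lambda$, so $C_s(\mu_s,\omega')\subseteq C_s(\lambda,\omega')=C_s$. Then (4) gives $e\in E_{s+1}(\mu_s,\omega')$, as claimed.

Because $C_{s+1}\subseteq C_s$, we get $\mu_{s+1}\ge\mu_s+B\min_{C_{s+1}}x_{s+1}(e,\cdot)$. Also $\mu_1=B\min_{C_1}x_1(e,\cdot)$. Therefore
$$B\sum_{s\le r}\min_{C_s}x_s(e,\cdot)\le\mu_r<\lambda.\qquad∎$$

**Exact marginals.** Next we hide the exploration prescribed by (4) among recommendations that follow the plan.

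**Lemma 4.6.** *Let $x$ be admissible, and fix $t$ and $\theta$. From $\lambda$ and $C_t(\lambda,\omega)$, one can generate in polynomial time a random list of $B$ actions such that:*

*(a) the list contains every action $a$ with $(\theta,a)\in E_{t+1}(\lambda,\omega)\setminus E_t(\lambda,\omega)$;*

*(b) in each state $\omega$, each entry has distribution $x_t(\theta,\cdot,\omega)$, over the seed and the additional coins.*

*Proof.* Let $J(\lambda,\omega)$ be the set of actions in (a). It is determined by the seed and the cell. Assign the $K$ actions to distinct positions of the list, uniformly at random, and write each action of $J$ in its position. The remaining positions will be drawn from a *filler* distribution that depends on the seed and the cell.

Fix a position. Given $\lambda$ and $\omega$, it is left to the filler with probability $w(\lambda,\omega)=1-|J(\lambda,\omega)|/B$. To obtain (b), the filler must supply action $a$ in state $\omega$ with total probability
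$$y(a,\omega)=x_t(\theta,a,\omega)-\frac1B\int_0^1\mathbf 1[a\in J(\lambda,\omega)]\,d\lambda .$$
The integral equals $L_{t+1}-L_t$, so $y\ge0$ by Claim 4.4(c). Moreover, $\sum_a y(a,\omega)=\int_0^1w(\lambda,\omega)\,d\lambda$.

Cut $(0,1]$ into intervals at all values of $L_t$ and $L_{t+1}$. Consider an interval $(\alpha,\beta]$, a cell $C$ for its seeds, and $\omega\in C$. For every $\lambda>\alpha$, the set $J(\lambda,\cdot)$ is constant on $C$. Bound the integrand by $1$ for $\lambda\le\alpha$, and apply (5) with $\lambda\downarrow\alpha$. This gives
$$\sum_a\min_Cy(a,\cdot)\ \ge\ 1-\frac\alpha2-\frac{K\alpha}B-\frac1B\int_\alpha^1|J(\lambda,\omega)|\,d\lambda\ \ge\ \int_\alpha^1w(\lambda,\omega)\,d\lambda. \tag{7}$$

Now choose the fillers greedily, from the highest interval to the lowest, never supplying more than $y(a,\omega)$ for any $a$ and $\omega$. When we reach $(\alpha,\beta]$ and $C$, the amount $F(a)$ already supplied is the same in all states of $C$, because the earlier partitions are coarser. It satisfies $F(a)\le\min_Cy(a,\cdot)$ and $\sum_aF(a)=\int_\beta^1w$.

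By (7), the remaining capacities $\min_Cy(a,\cdot)-F(a)$ sum to at least $\int_\alpha^\beta w>0$. This is the mass we must supply now, so a filler proportional to these capacities respects them. At the end, the supplies in state $\omega$ are at most $y(a,\omega)$ and have the same total. Hence they equal $y(a,\omega)$. ∎

### 4.3 Main Recommendation Policy

**Algorithm 1** (input: an admissible plan $x$).

1. Draw the seed $\lambda$. The initial cell is $\Omega$.
2. For each phase $t=1,2,\dots$:
   - Generate a list for each type by Lemma 4.6.
   - Give successive agents of each type successive entries of that type's list, cycling through it if necessary.
   - Once every type has arrived $B$ times, compute $C_{t+1}(\lambda,\omega)$ and end the phase.

*Proof of Theorem 4.2(b).* By Lemma 4.5 the plan is admissible. We show that Algorithm 1 has the stated properties for every admissible plan.

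By Lemma 4.6(a), all pairs in $E_{t+1}(\lambda,\omega)$ have been played when phase $t$ ends, so the next cell can be computed. The lists depend only on the state and the principal's coins. The phase and the list position of each agent depend only on the types, which are independent of the state and the coins. Lemma 4.6(b) now gives the required distributions. ∎

It remains to find a good admissible plan.

**Lemma 4.7.** *Let $X$ be the polytope of plans of a given length at most $T$ that satisfy (2) and (3). For any rational linear objective $f$, one can find in polynomial time an admissible plan $x$ that satisfies (2) and has $f(x)\ge\max_Xf$.*

*Proof.* We use the following form of the ellipsoid method [17, Chapter 6]. Given a separation oracle for a polytope defined by inequalities of polynomial bit size, it finds a point of the polytope or reports emptiness, in polynomial time.

Run it on $X\cap\{f\ge z\}$ for a rational $z$. Stop as soon as a query point is an admissible plan that satisfies (2) and $f\ge z$. Any other query point can be separated: either directly, or by the chain from Lemma 4.5. Every point of $X$ is admissible. So we either obtain a suitable plan with $f\ge z$, or learn that $z>\max_Xf$.

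The number $\max_Xf$ is rational, with denominator at most some known $\Delta$ of polynomial bit size. Binary search gives $z_0<z_1$ with $z_1-z_0<\Delta^{-2}$, a suitable plan with $f\ge z_0$, and $z_1>\max_Xf$. At most one rational with denominator at most $\Delta$ lies between $z_0$ and $z_1$. Find it by continued fractions and test it too. ∎

*Proof of Theorem 4.1.* Apply Lemma 4.7 with length $T$ and $f=\sum_t\mathrm{rew}(x_t)$. By Theorem 4.2(a), $X$ contains the plan of an optimal policy. So the numbers $c_t=\mathrm{OPT}-\mathrm{rew}(x_t)$ sum to at most $R^*$.

Run Algorithm 1 on this plan. An agent's phase is determined by the earlier types. Given those types, she faces $x_t$, whichever type she declares. So the policy is BIC by (2).

If it is run long enough, this BIC policy plays every pair $e$ with $x_t(e,\omega)>0$ with positive probability in state $\omega$. These pairs are therefore eventually-explorable, and $c_t\ge0$.

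The first $T$ phases cover the horizon. Phase $t$ has expected length $\rho$ and regret $c_t$ per round. The total regret is at most $\rho\sum_tc_t\le\rho R^*$. ∎

### 4.4 Extension to Reported Types

**Theorem 4.8.** *For reported types, one can compute and run in polynomial time a BIC policy with regret at most $2\sqrt{\kappa T}\,R^*_{\rm pub}$, where $\kappa=2K\sum_\theta1/\mathcal D(\theta)$.*

*Proof.* Let $s=\lceil\sqrt{T/\kappa}\,\rceil\le T$. An optimal public-types policy has regret at most $R^*_{\rm pub}/s$ in one of its first $s$ rounds. Apply Lemma 4.7 for public types to each length $t\le s$, with objective $\mathrm{rew}(x_t)$, and keep the best result. This gives an admissible plan of some length $t\le s$ with
$$\mathrm{OPT}-\mathrm{rew}(x_t)\le R^*_{\rm pub}/s .$$

Carry out phases $r=1,\dots,t-1$ of Algorithm 1 one list entry at a time, in a fixed order. Suppose the current entry belongs to type $\theta$ and equals $a$. Send the menu that gives $a$ to $\theta$, and gives every other type a best response to the belief proportional to $\mathcal P(\omega)x_r(\theta,a,\omega)$. Repeat until an agent of type $\theta$ has arrived.

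Which entry is current depends only on the earlier types. Given them, the stated belief is the agent's posterior. So these rounds are BIC, and each has regret at most $R_1$. A phase takes $\kappa$ rounds in expectation.

Afterwards, always send an optimal menu for the prior restricted to $C_t(\lambda,\omega)$. This is the posterior given the seed and the cell, so these rounds are BIC. Their expected reward is at least $\mathrm{rew}(x_t)$, because Lemma 4.6 generates $x_t$ from the same information. By (1), the total regret is at most
$$(s-1)\kappa R_1+\frac Ts\,R^*_{\rm pub}\ \le\ 2\sqrt{\kappa T}\,R^*_{\rm pub}.\qquad∎ \tag{8}$$

## 5 Private Types

Let $\mathcal P_{\min}$ be the smallest prior probability of a state.

**Theorem 5.1.** *Suppose all type probabilities are multiples of $1/Q$, and let $\delta\in(0,1)$. For private types, one can compute and run in polynomial time a $\delta$-BIC policy with regret at most $2\sqrt{\kappa'T}\,R^*_{\rm pri}+\delta$, where*
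$$\kappa'=O\Bigl(N^3Q^2\log\frac{2NT}{\delta\,\mathcal P_{\min}}\Bigr).$$

The proof compares the private model with a public one that has different feedback. We first plan in that model, and then obtain its feedback from samples.

### 5.1 A public model with modified feedback

Let $D_m(\omega)$ be the distribution of the action-reward pair produced by menu $m$ in state $\omega$. Fix a prior-optimal menu $m_0$. Define the *feedback* of a pair by
$$\varphi(\theta,a,\omega)=\begin{cases}D_{m_0}(\omega)&\text{if }a=m_0(\theta),\\ \bigl(u(\theta,a,\omega),\ u(\theta,m_0(\theta),\omega)\bigr)&\text{otherwise.}\end{cases}$$
In this section, splitting and cells are defined by $\varphi$ instead of $u$. We also replace the weights $\mathcal D(e)$ in (3) by $1$, and set $B=2N$.

Claim 4.4 and Lemmas 4.5–4.7 keep their proofs. Indeed, (6) now bounds the double sum by $N\lambda/B=\lambda/2$, and (7) needs only $B\ge2K$.

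**Lemma 5.2.** *For any BIC policy with private types, the plan $x_t(\theta,a,\omega)=\Pr[m_t(\theta)=a\mid\omega]$ satisfies (2) with $\theta'=\theta$, and the modified chain inequalities.*

*Proof.* Summing the BIC constraints over menus gives (2).

Suppose no pair $(\theta,m(\theta))$ splits $C$. We claim that $D_m$ is constant on $C$. If $m$ differs from $m_0$ for every type, all rewards under $m$ are constant on $C$. Otherwise $D_{m_0}$ is constant on $C$. So is $D_m-D_{m_0}$, which involves only the types on which the two menus differ.

Now repeat the proof of Theorem 4.2(a). Generate each observation from a uniform variable shared by all states, so that equal distributions produce equal samples. If $G_s$ holds and $G_{s+1}$ fails, then $D_{m_s}$ is not constant on $C_{s+1}$. So the common menu $m_s$ contains a pair that splits $C_{s+1}$. A union bound over these pairs gives (3) with weights $1$. ∎

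### 5.2 Main Recommendation Policy

Consider a list entry for type $\theta$ in phase $r$, and an action $a$ that it takes with positive probability. Let $\nu_a$ be the belief proportional to $\mathcal P(\omega)x_r(\theta,a,\omega)$. By (2), $a$ is optimal for $\theta$ at $\nu_a$.

**Lemma 5.3.** *One can compute at most $N+1$ menus, each optimal at some belief on the segment from $\mathcal P$ to $\nu_a$, whose distributions $D_m(\omega)$ determine $\varphi(\theta,a,\omega)$.*

*Proof.* Along the segment, each type's expected rewards are $K$ affine functions. Start at $\mathcal P$ with $m_0$ and move toward $\nu_a$. When a type's current action is about to become suboptimal, switch it to a tied action of largest slope. If several types switch at the same belief, switch them one at a time. At $\nu_a$, switch $\theta$ to $a$ if necessary. Each type switches at most $K$ times, and each menu is optimal at the belief where it is created.

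Suppose consecutive menus differ in that $\theta$ switches from $a'$ to $a''\ne a'$. The difference of their distributions has a positive atom at $(a'',u(\theta,a'',\omega))$ and a negative atom at $(a',u(\theta,a',\omega))$. It therefore reveals both rewards. If $a\neq m_0(\theta)$, the first and last switches of $\theta$ reveal the feedback. Otherwise $D_{m_0}(\omega)$ is the feedback. ∎

*Proof of Theorem 5.1.* Put $\eta=\delta\mathcal P_{\min}/(2T^2)$, $k=\lceil2Q^2\ln(2|\Theta|/\eta)\rceil$ and $\kappa'=2N^2(N+1)k$. Each $D_m(\omega)$ has at most $|\Theta|$ atoms, with masses that are multiples of $1/Q$. By Hoeffding's inequality, rounding the empirical frequencies of $k$ samples recovers it with probability at least $1-\eta$.

*The ideal policy.* Suppose first that these estimates are always correct. Using Lemma 5.2, choose a plan as in Theorem 4.8, with $\kappa'$ and $R^*_{\rm pri}$ in place of $\kappa$ and $R^*_{\rm pub}$. Follow the policy of that theorem, but carry out each list entry as follows.

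Reserve $k$ rounds for each possible action $a$ and each menu $m$ that Lemma 5.3 gives for $a$. In these rounds, send $m$ if the entry equals $a$. If it does not, send $m$ with some probability $q$. The resulting posterior is proportional to
$$\mathcal P(\omega)\bigl(q+(1-q)\,x_r(\theta,a,\omega)\bigr).$$
As $q$ varies, this covers the segment from $\mathcal P$ to $\nu_a$. Choose $q$ so that $m$ is optimal. On the complementary event, send a best-response menu for the posterior given that event.

The schedule is deterministic, every menu is obeyed, and the principal learns the feedback of the entry. A phase has $2N|\Theta|$ entries and takes at most $\kappa'$ rounds. As in (8), the ideal policy has regret at most $2\sqrt{\kappa'T}R^*_{\rm pri}$.

*The real policy.* It uses the estimated feedback. Whenever no state agrees with both the new estimate and all previously recorded feedback, it records instead the feedback of some state that agrees with the previous records.

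Let $\xi$ denote all of the principal's coins. For each $\xi$, the real sequence of menus always equals the ideal sequence in *some* state. Given $\xi$ and $\omega$, it differs from the ideal sequence in $\omega$ with probability at most $T\eta$. So the regret increases by at most $T^2\eta\le\delta$.

Fix a round and a menu $m$. Let $I$ and $I'$ be the events that the ideal and the real policy send $m$ in this round. Let $F$ be the set of $\xi$ for which the ideal policy does so in some state. Both events imply $\xi\in F$, and
$$\Pr[\xi\in F]\le\sum_\omega\Pr[I\mid\omega]\le\Pr[I]/\mathcal P_{\min}.$$
Hence $\Pr[I\triangle I']\le T\eta\Pr[\xi\in F]\le\frac\delta2\Pr[I]$.

The gain from any deviation lies in $[-1,1]$, and its integral over $I$ is at most $0$. Its integral over $I'$ is therefore at most $\frac\delta2\Pr[I]\le\delta\Pr[I']$. So the real policy is $\delta$-BIC. ∎

## 6 Hardness of Approximation

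**Theorem 6.1.** *Fix $\varepsilon>0$. Even with equally likely types and $T$ given in unary, it is NP-hard to approximate $R^*$:*

*(a) within $N^{1-\varepsilon}$, for public or elicited types with two actions;*

*(b) within $T^{1/2-\varepsilon}$, for reported or private types.*

*Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no polynomial-time BIC policy achieves these ratios. In (b), this also holds for $T^{-2}$-BIC policies.*

*Proof.* For (b), apply Example 3.2 to a 3SAT formula, with $h=(80|\Omega|H)^{\lceil1/\varepsilon\rceil}$. By Claim 3.3, satisfiable and unsatisfiable formulas are separated by a factor $h/(48H)\ge2T^{1/2-\varepsilon}$.

For (a), we use the hardness of Set Cover [18]. Given sets $S_1,\dots,S_n$ with union $\{1,\dots,q\}$ and an integer $k\le n$, for every constant $g$ it is NP-hard to distinguish "$k$ sets suffice to cover" from "at least $gk$ sets are needed". Assume $\varepsilon<1$ and $n\ge10$, and take an integer $g>10/\varepsilon$.

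*The instance.* There are $M=n^g$ equally likely types, and $T=n^{g-3}$. There is one *witness* type for each set. The other types are *scouts* and *customers*, at least $M/3$ of each. The states $0,1,\dots,q,+,-$ are equally likely. The safe action has payoff $0$. The risky action has the following payoffs.

| | $0$ | $i\in\{1,\dots,q\}$ | $+$ | $-$ |
|---|---|---|---|---|
| witness | $0$ | $0$ | $0$ | $0$ |
| scout | $1/T$ | $-2$ | $0$ | $-M^{-k}/T$ |
| customer | $-12T$ | $-12T$ | $1$ | $-12T$ |

As in Example 3.2, add action-independent labels and rescale to $[0,1]$. Every label shows whether the state is in $\{+,-\}$. The label of witness $j$ also shows whether the state is in $S_j$. The labels carry no other information.

*A small cover gives small regret.* Recommend the safe action for $k$ rounds. With probability $M^{-k}$, these $k$ agents are the witnesses of the cover in a fixed order. On this event, state $0$ is recognized. From then on, give scouts the risky action if state $0$ was recognized in this way, or if the state is $+$ or $-$. Give customers the risky action once $+$ is identified. All other recommendations are safe.

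A scout who is told to take the risk has expected payoff exactly $0$. Since the risky action has negative prior mean, she also complies when told not to. By lying she can learn only whether $+$ has been identified, which never makes the risk profitable. The other types get optimal actions given the history. So the policy is BIC even for elicited types.

Scouts lose at most $1/T$ per round, and only in states $0$ and $-$. In state $+$, customers wait at most $k+3$ rounds in expectation. The regret is at most $(k+5)/|\Omega|$.

The same policy is BIC with the cover by all $n$ sets, provided that scouts take the risk in $+$ and $-$ only with probability $M^{k-n}$. So $\mathrm{OPT}$ is the full-information optimum for every Set Cover instance.

*No small cover gives large regret.* Fix a BIC policy for public types. Let $X_t(\omega)$ be the probability, in state $\omega$, that agent $t$ is a scout and takes the risk. Define $Y_t(\omega)$ likewise for customers. The incentive constraints imply
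$$\sum_{i=1}^qX_t(i)\le\frac{X_t(0)}{2T},\qquad X_t(-)\le M^kX_t(0),\qquad Y_t(-)\le\frac1{12T}.$$

The witnesses who arrive in $T$ rounds form a cover with probability at most $(Tn/M)^{gk}=M^{-2k}$. Let $\pi_0$ be the probability that some scout takes the risk in state $0$. If some element $i$ is uncovered when this first happens, then the run in state $i$ is identical up to and including that recommendation. Since $X_t(0)\le\pi_0$,
$$\pi_0\le M^{-2k}+\sum_t\sum_{i=1}^qX_t(i)\le M^{-2k}+\pi_0/2 .$$
It follows that $\sum_tX_t(-)\le2TM^{-k}\le1/12$. Also $\sum_tY_t(-)\le1/12$.

The runs in $+$ and $-$ coincide until a scout or a customer takes the risk. Hence $Y_t(+)\le1/6$ for every $t$. A customer arrives with probability at least $1/3$, so the regret is at least $T/(6|\Omega|)$. The two cases are separated by a factor
$$\frac T{6(k+5)}\ \ge\ n^{g-5}=M^{1-5/g}\ \ge\ 2N^{1-\varepsilon}.$$

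*Policies.* In both reductions, $\mathrm{OPT}$ is known, the payoffs are polynomially bounded, and the regret thresholds are at least inverse polynomial. A policy with the stated ratio would have regret at most half the larger threshold in one case, and at least that threshold in the other. Polynomially many simulated runs would distinguish the two. ∎

**Remark 6.2.** In the reduction for (a), the witnesses can be replaced by noise. Keep one scout type and one customer type, equally likely. In each round, with probability $1/M$ for each $j$, let the label also show $j$ and whether the state is in $S_j$. The proof is unchanged, and the gap is at least $n^{g-5}\ge T^{1-\varepsilon}$. So with stochastic rewards, a ratio $T^{1-\varepsilon}$ is NP-hard for two actions and two public types.
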